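\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\myeq}{\stackrel{\mathrm{def}}{=}}

\begin{document}

\title{A Short Proof of the Variance Bound for Multilevel Double Loop
Monte Carlo with Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of a multilevel estimator of the expected information gain depends on
the variances of its level differences. For the Multilevel Double Loop Monte
Carlo (MLDLMC) estimator, Beck, Dia, Espath and Tempone bounded these variances
by means of formal expansions. We give a short proof that uses no expansion.
The mesh and the number of inner samples are changed one at a time, and each
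random denominator is bounded using only samples that do not occur in its
numerator. The resulting inequality holds for finite sample sizes. The
published statement needs one correction: its last term carries the weak
convergence rate, which its hypotheses do not justify. We show that the
published bound is true exactly when the centered model increments decay at
that rate in mean square. We thereby obtain it in every case in which it is
true and the single-level estimators have finite variance.
\end{abstract}

\section{Introduction}

When experiments are costly, their set-ups should be compared before any data
are collected. The usual Bayesian criterion is the Expected Information Gain
(EIG) of Lindley \cite{Lindley}, which consists of two expectations separated
by a logarithm. Ryan \cite{Ryan} estimated it with two nested Monte Carlo
loops, and Laplace-based importance sampling was later used to shorten the
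inner loop \cite{RDP,BDELT}. For models that must be discretized, Beck et al.\
\cite{BDET} combined this approach with multilevel Monte Carlo \cite{Giles}.
Their main result, Theorem~1 of \cite{BDET}, bounds the variance $V_\ell$ of
the difference between levels $\ell$ and $\ell-1$ by
\begin{equation}\label{eq:target}
V_\ell\le C\left[M_\ell\Big(\frac1{M_\ell}-\frac1{M_{\ell-1}}\Big)^2
+\frac{h_\ell^{2\eta_s}}{M_{\ell-1}}
+\frac{M_\ell-M_{\ell-1}}{M_{\ell-1}^2}+h_\ell^{2\eta_w}\right]
\quad\text{as } M_0\to\infty .
\end{equation}
Here $M_0\le M_1\le\cdots$ are the numbers of inner samples, $h_\ell$ is the
mesh size, and $\eta_s,\eta_w$ are the strong and weak rates. The constant $C$,
implicit in \cite{BDET}, is independent of $\ell$ and of the sample sizes. The
argument in \cite{BDET} linearizes the logarithm, splits the result into three
sums, linearizes the likelihood, and then applies H\"older's inequality with
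higher moments and the law of total variance. The remainders of the two
linearizations are not estimated.

Related analyses concern other estimators. Goda et al.\ \cite{GHI} control the
remainder of the logarithm for an antithetic estimator with an exact model,
using moments of order greater than two. Discretized models are treated by Du
and Wang \cite{DW} with a multi-index method, by Bartuska et al.\ \cite{BCEKT}
with quasi-Monte Carlo points and no importance sampling, and by Haji-Ali and
Spence \cite{HS} with a maximum in place of the logarithm. We know of no other
proof of \eqref{eq:target}.

In this work, two second-moment computations give
\[
V_\ell\le C\Big[\frac1{M_{\ell-1}}-\frac1{M_\ell}+\sigma_\ell^2\Big],
\]
where $\sigma_\ell^2$ is the prior variance of the difference between two
consecutive discretized models. This inequality holds once $M_0$ exceeds a
threshold independent of $\ell$, under a moment condition on the importance
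weights. The asymptotic statement \eqref{eq:target} does not need that
condition. If the single-level estimators have finite variance, it holds if and
only if $\sigma_\ell=O(h_\ell^{\eta_w})$. This is automatic for
$\eta_w\le\eta_s$, and it follows from an estimate that \cite{BDET} uses
without proof. For $\eta_w>\eta_s$ it can fail, so \eqref{eq:target} cannot be
proved from the printed hypotheses alone.

The ingredients are familiar. Lipschitz dependence of the evidence on the model
is standard in Bayesian inverse problems \cite{Stuart}; see \cite{DHR} for
stability of the EIG. Our bound on inverse moments of an average follows
Maddison et al.\ \cite[Lemma 3]{Maddison}, and a negative moment of the weights
is also assumed in \cite[Theorem 2.1]{DJKW}. Leaving a sample out of a
normalizing sum is a known device in importance sampling \cite{SBH,KS}. The
convexity argument in Theorem~\ref{thm:limit} is adapted from \cite{GHI}.

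Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:estimator}
defines the level differences. The main inequality is proved in
Section~\ref{sec:variance}. Section~\ref{sec:rate} deduces \eqref{eq:target}
and determines when it holds. Section~\ref{sec:examples} treats Gaussian and
uniform priors and gives a counterexample to the uncorrected statement.

\section{Problem setting}\label{sec:setting}

\subsection{Bayesian optimal experimental design}

Let $\theta\in\Theta\subseteq\mathbb{R}^d$ have prior density $\pi$. After
stacking the repeated observations and whitening the Gaussian noise, the data
model of \cite{BDET} becomes
\[
Y=G(\theta)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\mathrm{Id})
\ \text{ independent of }\theta .
\]
The noise-weighted norm of \cite{BDET} becomes a fixed multiple of the
Euclidean norm $|\cdot|$. The EIG is $\E[\log(p(Y|\theta)/p(Y))]$, where
$p(Y|\theta)$ is the likelihood and $p(Y)$ is the evidence.

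\subsection{Numerical approximation of the model}

Let $G_\ell$ approximate $G$ on meshes of decreasing sizes $h_\ell$, and let
$p_\ell$ denote the corresponding likelihood. We take the following hypotheses
from Section~2.2 of \cite{BDET}, where boundedness is imposed directly after
Assumption~1.

\begin{Assumption}[Properties of $G_\ell$]\label{as:model}
There are positive constants $C_w,C_s,\eta_w,\eta_s,b$ and an exponent $p\ge2$
such that the following hold at all levels.\\
\textbf{[Weak convergence]}
$|\E[G_\ell(\theta)-G(\theta)]|\le C_wh_\ell^{\eta_w}$.\\
\textbf{[Strong convergence]}
$\E[|G_\ell(\theta)-G_{\ell-1}(\theta)|^p]^{1/p}\le C_sh_\ell^{\eta_s}$.\\
\textbf{[Boundedness]} $|G_\ell(t)-G_\ell(t')|\le b$ for all $t,t'\in\Theta$.
\end{Assumption}

For $\ell>0$, the centered increment and its variance are
\begin{equation}\label{eq:sigma}
\delta_\ell(t)\myeq G_\ell(t)-G_{\ell-1}(t)-\E[G_\ell(\theta)-G_{\ell-1}(\theta)],
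\qquad
\sigma_\ell^2\myeq\E[|\delta_\ell(\theta)|^2]\le C_s^2h_\ell^{2\eta_s}.
\end{equation}

\subsection{Laplace-based importance sampling}

The proposal $\tilde\pi_\ell(\cdot|Y)$ is the density of
$\mathcal N(\hat\theta,P^{-1})$, where $\hat\theta$ maximizes
$t\mapsto p_\ell(Y|t)\pi(t)$ and
\[
P=\nabla G_\ell(\hat\theta)^T\nabla G_\ell(\hat\theta)-\nabla^2\log\pi(\hat\theta).
\]
Section~\ref{sec:mldlmc} applies equally to any proposal density that is
positive wherever $\pi$ is.

\section{Multilevel Double Loop Monte Carlo}\label{sec:mldlmc}

\subsection{Level differences of the MLDLMC estimator}\label{sec:estimator}

Fix $\ell>0$ and let $k\in\{\ell-1,\ell\}$. Draw an outer sample
$(\theta,\epsilon)$, put $Y^{(k)}=G_k(\theta)+\epsilon$, and write $\E_*$ for
expectation conditional on $(\theta,\epsilon)$. As in the proof in \cite{BDET},
the two levels share the inner samples and the weights. Thus, given
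$(\theta,\epsilon)$, the samples $\theta_1,\theta_2,\dots$ are i.i.d.\ with
density $\tilde\pi_\ell(\cdot|Y^{(\ell)})$, and
\begin{equation}\label{eq:weights}
R_m\myeq\frac{\pi(\theta_m)}{\tilde\pi_\ell(\theta_m|Y^{(\ell)})},
\qquad\text{so that}\qquad \E_*[R_m\varphi(\theta_m)]=\pi(\varphi).
\end{equation}
Here and below, $\nu(\varphi)$ is the integral of $\varphi$ against $\nu$. With
$d_k(t)\myeq G_k(\theta)-G_k(t)$, define
\[
L_k(t)\myeq\frac{p_k(Y^{(k)}|t)}{p_k(Y^{(k)}|\theta)}
=e^{-\epsilon\cdot d_k(t)-|d_k(t)|^2/2},\qquad
A_k(j)\myeq\frac1j\sum_{m=1}^jR_mL_k(\theta_m),\qquad
\mu_k\myeq\pi(L_k).
\]
The single-level sample, called $\hat f_k$ in \cite{BDET}, is $-\log A_k(M_k)$.
At level $\ell$, MLDLMC averages independent copies of
\[
D_\ell\myeq\log A_{\ell-1}(M_{\ell-1})-\log A_\ell(M_\ell),
\qquad\text{and}\qquad V_\ell\myeq\V[D_\ell].
\]

\subsection{Variance analysis}\label{sec:variance}

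Let $K\myeq e^{(b+1)(|\epsilon|+b)}$. This variable has all moments, is
independent of $\theta$, and is the same at every level. On the ball
$|x|\le b$, the function $x\mapsto e^{-\epsilon\cdot x-|x|^2/2}$ takes values
in $[1/K,K]$ and its gradient has norm at most $K$. Since
$d_\ell(t)-d_{\ell-1}(t)=\delta_\ell(\theta)-\delta_\ell(t)$, we have
\[
1/K\le L_k\le K,\qquad
|L_\ell(t)-L_{\ell-1}(t)|\le K|\delta_\ell(\theta)-\delta_\ell(t)| .
\]
The logarithm is $K$-Lipschitz on $[1/K,\infty)$. Hence, by Jensen's
inequality, every probability measure $\nu$ on $\Theta$ satisfies
\begin{equation}\label{eq:lip}
\log^2\frac{\nu(L_\ell)}{\nu(L_{\ell-1})}
\le2K^4\big(|\delta_\ell(\theta)|^2+\nu(|\delta_\ell|^2)\big).
\end{equation}

For finite sample sizes we also need to control the weights. The proof in
\cite{BDET} tacitly uses a moment of order greater than two, and it does not
address the singularity of the logarithm at zero. We use the conditional second
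moment and a negative moment of arbitrarily small order.

\begin{Assumption}[Moments of the weights]\label{as:weights}
For some integer $n\ge1$ and some $r>1$, the variables
$\chi\myeq\E_*[R_1^2]$ and $\Lambda\myeq\E_*[R_1^{-2/n}]^n$ satisfy
$\sup_\ell\E[(\chi\Lambda)^r]<\infty$.
\end{Assumption}

Since $\E_*[R_1]=1$, we have $\chi,\Lambda\ge1$. By H\"older's inequality, the
two coefficients in the next theorem are therefore bounded uniformly in $\ell$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:model} and \ref{as:weights}, for all $\ell>0$ and
$M_\ell\ge M_{\ell-1}\ge2n$,
\begin{equation}\label{eq:main}
V_\ell\le\E[D_\ell^2]\le12\,\E[K^4\Lambda^{1/2}]\,\sigma_\ell^2
+72\,\E[K^4\chi\Lambda]\Big(\frac1{M_{\ell-1}}-\frac1{M_\ell}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Write $M=M_\ell$, $M'=M_{\ell-1}$, $[j]=\{1,\dots,j\}$ and
$S_J=\sum_{m\in J}R_m$. For $|J|\ge n$, the arithmetic--geometric mean
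inequality, conditional independence and Lyapunov's inequality give
\begin{equation}\label{eq:inv}
\E_*[S_J^{-2}]\le|J|^{-2}\,\E_*\big[R_1^{-2/|J|}\big]^{|J|}\le\Lambda|J|^{-2}.
\end{equation}
We split
\[
-D_\ell=\log\frac{A_\ell(M)}{A_{\ell-1}(M)}
+\log\frac{A_{\ell-1}(M)}{A_{\ell-1}(M')}\myeq T_1+T_2 .
\]

\emph{Changing the mesh.} Apply \eqref{eq:lip} to the measure with masses
$R_m/S_{[M]}$ at the points $\theta_m$, $m\le M$, and delete $R_m$ from the
$m$th denominator:
\[
T_1^2\le2K^4\Big(|\delta_\ell(\theta)|^2
+\sum_{m=1}^M\frac{R_m|\delta_\ell(\theta_m)|^2}{S_{[M]\setminus\{m\}}}\Big).
\]
Each numerator is now conditionally independent of its denominator. By
\eqref{eq:weights} and \eqref{eq:inv}, the sum has conditional expectation at
most $M\sigma_\ell^2\Lambda^{1/2}/(M-1)\le2\sigma_\ell^2\Lambda^{1/2}$. As $K$
is independent of $\theta$ and $\Lambda\ge1$,
\begin{equation}\label{eq:T1}
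\E[T_1^2]\le6\,\E[K^4\Lambda^{1/2}]\,\sigma_\ell^2 .
\end{equation}

\emph{Changing the sample size.} Drop the subscript $\ell-1$ from $A$, $L$ and
$\mu$. The coefficients $\alpha_m=1/M-\mathbf 1_{\{m\le M'\}}/M'$, $m\in[M]$,
satisfy $\sum\alpha_m=0$ and $\sum\alpha_m^2=1/M'-1/M$. Hence
\[
A(M)-A(M')=\sum_{m=1}^M\alpha_m\big(R_mL(\theta_m)-\mu\big)=Z_0+Z_1,
\]
where $Z_i$ collects the terms with $m\equiv i\pmod 2$. The terms are
conditionally independent and centered, so
$\E_*[Z_0^2+Z_1^2]\le K^2\chi\,(1/M'-1/M)$.

For $j\in\{M',M\}$, let $J$ be the set of indices in $[j]$ whose parity is
opposite to $i$. Then $A(j)\ge S_J/(Kj)$, the sum $S_J$ is conditionally
independent of $Z_i$, and $|J|\ge\lfloor j/2\rfloor\ge\max(n,j/3)$. So
\eqref{eq:inv} gives $\E_*[Z_i^2/A(j)^2]\le9K^2\Lambda\,\E_*[Z_i^2]$. Since
$|\log x-\log y|\le|x-y|/\min(x,y)$,
\begin{equation}\label{eq:T2}
\E_*[T_2^2]\le
\E_*\Big[2(Z_0^2+Z_1^2)\Big(\frac1{A(M)^2}+\frac1{A(M')^2}\Big)\Big]
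\le36K^4\chi\Lambda\Big(\frac1{M'}-\frac1M\Big).
\end{equation}
Combining \eqref{eq:T1} and \eqref{eq:T2} with $D_\ell^2\le2T_1^2+2T_2^2$ gives
\eqref{eq:main}.
\end{proof}

Because $1/M'-1/M\le(M-M')/M'^2$, Theorem~\ref{thm:main} gives
\eqref{eq:target} for every $M_0\ge2n$, provided that
\begin{equation}\label{eq:cond}
\sup_{\ell>0}\ \sigma_\ell\,h_\ell^{-\eta_w}<\infty .
\end{equation}

\begin{Remark}[Equal numbers of inner samples]\label{rem:equal}
The parameters selected in Section~3.3 of \cite{BDET} have $M_\ell=M_{\ell-1}$.
Then $T_2=0$, and \eqref{eq:T1} is the whole proof. It does not involve $\chi$,
so the weights may have infinite variance.
\end{Remark}

\subsection{Asymptotic bound and discussion of the rate}\label{sec:rate}

We now remove Assumption~\ref{as:weights} from the asymptotic statement and
show that \eqref{eq:cond} loses nothing. In \cite{BDET}, the rate $\eta_w$
enters in the last step of the proof, through the assertion that
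$\mu_\ell/\mu_{\ell-1}-1$ is of order $h_\ell^{\eta_w}$. It is used there in
mean square, that is, as
\begin{equation}\label{eq:tacit}
\E[(\mu_\ell/\mu_{\ell-1}-1)^2]=O(h_\ell^{2\eta_w}).
\end{equation}
Put $\Delta_\ell\myeq\log(\mu_\ell/\mu_{\ell-1})$ and $\kappa\myeq\E[K^4]$. We
say that level $\ell$ has \emph{finite variance} if $\log A_\ell(j)$ is square
integrable for at least one $j$.

\begin{theorem}\label{thm:limit}
Under Assumption \ref{as:model}, for all $\ell>0$,
\begin{equation}\label{eq:two}
\kappa^{-2}\sigma_\ell^2\le\V[\Delta_\ell]\le4\kappa\sigma_\ell^2
\qquad\text{and}\qquad
\sigma_\ell^2\le\kappa\,\E[(\mu_\ell/\mu_{\ell-1}-1)^2].
\end{equation}
If level $\ell$ has finite variance, then $V_\ell\to\V[\Delta_\ell]$ as
$M_0\to\infty$.
\end{theorem}

\begin{proof}
The upper bound on $\V[\Delta_\ell]$ is the expectation of \eqref{eq:lip} with
$\nu=\pi$.

For the other two inequalities, note that $L_k(t)$, as a function of
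$\epsilon$, is the density of $\mathcal N(-d_k(t),\mathrm{Id})$ with respect to
$\mathcal N(0,\mathrm{Id})$. Thus $\E[\mu_k|\theta]=1$ and
$\E[\epsilon\mu_k|\theta]=-\pi(d_k)$. Since
$\pi(d_\ell)-\pi(d_{\ell-1})=\delta_\ell(\theta)$, every constant $\lambda$
satisfies
\[
\delta_\ell(\theta)=-\E\big[(\epsilon+\pi(d_{\ell-1}))
(\mu_\ell-\lambda\mu_{\ell-1})\,\big|\,\theta\big].
\]
We have $|\epsilon+\pi(d_{\ell-1})|\le K$, so the Cauchy--Schwarz inequality
yields
\[
\sigma_\ell^2\le\kappa\,\E[K^{-2}(\mu_\ell-\lambda\mu_{\ell-1})^2].
\]
Taking $\lambda=1$ and using $\mu_{\ell-1}\le K$ gives the last inequality in
\eqref{eq:two}. Next take $\lambda=e^{\E[\Delta_\ell]}$. As
$\Delta_\ell\le2\log K$, Jensen's inequality gives $\lambda^2\le\kappa$. Both
$\mu_\ell$ and $\lambda\mu_{\ell-1}$ are then at most $\kappa^{1/2}K$, whence
$|\mu_\ell-\lambda\mu_{\ell-1}|\le\kappa^{1/2}K|\Delta_\ell-\E[\Delta_\ell]|$.
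This proves $\sigma_\ell^2\le\kappa^2\V[\Delta_\ell]$.

Finally, suppose that $\log A_\ell(j)$ is square integrable. So is
$\log A_{\ell-1}(j)$, which differs from it by at most $2\log K$. The function
$\Phi(x)=x+\max(-\log x,0)^2$ is convex and dominates $\log^2x$, and
$\Phi(A_k(j))$ is integrable because $\E[A_k(j)]=1$. For $M\ge j$, the mean
$A_k(M)$ is the average of the sample means over all $j$-element subsets of
$[M]$. Therefore $\log^2A_k(M)$ is at most an average of variables distributed
as $\Phi(A_k(j))$, and is uniformly integrable in $M$. By the conditional law
of large numbers, $A_k(M)\to\mu_k$ almost surely. Hence
$\log A_k(M)\to\log\mu_k$ in $L^2$, and $D_\ell\to-\Delta_\ell$ in $L^2$.
\end{proof}

\begin{corollary}[Theorem 1 of \cite{BDET} and its range of validity]
\label{cor:target}
Let Assumption \ref{as:model} hold, and let every level have finite variance.
Then the following are equivalent:
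\begin{itemize}
\item[(a)] there is a constant $C$ such that, for each $\ell>0$,
\eqref{eq:target} holds whenever $M_0$ is large enough;
\item[(b)] condition \eqref{eq:cond} holds.
\end{itemize}
Both are true if $\eta_w\le\eta_s$, and both are true if \eqref{eq:tacit}
holds. Under Assumption \ref{as:weights}, (b) gives \eqref{eq:target} at all
levels as soon as $M_0\ge2n$.
\end{corollary}

\begin{proof}
If $\sigma_\ell\le ch_\ell^{\eta_w}$, Theorem~\ref{thm:limit} gives
$V_\ell\le(4\kappa c^2+1)h_\ell^{2\eta_w}$ for large $M_0$. Conversely, take
$M_\ell=M_{\ell-1}=M_0\to\infty$ in \eqref{eq:target} to obtain
$\kappa^{-2}\sigma_\ell^2\le\V[\Delta_\ell]\le Ch_\ell^{2\eta_w}$. Condition
\eqref{eq:cond} follows from \eqref{eq:sigma} when $\eta_w\le\eta_s$, and from
\eqref{eq:two} under \eqref{eq:tacit}. The last assertion was noted after
Theorem~\ref{thm:main}.
\end{proof}

There is a simple reason why weak convergence alone cannot give the last term
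of \eqref{eq:target}. Adding a constant vector to $G_\ell$ changes neither
$L_\ell$ nor the Laplace proposal, so it leaves every level difference
unchanged. A suitable constant makes the weak error zero.

\section{Examples}\label{sec:examples}

This section examines the hypotheses and is not used in the proofs above.

\subsection{Gaussian prior and a counterexample}

Let $\pi=\mathcal N(0,\mathrm{Id})$ and let the Jacobians $\nabla G_\ell$ be
uniformly bounded, so that $\mathrm{Id}\preceq P\preceq c\,\mathrm{Id}$ for a
constant $c$. From $L_\ell(\hat\theta)\pi(\hat\theta)\ge L_\ell(0)\pi(0)$ we
get $e^{|\hat\theta|^2}\le K^4$. Writing $\theta_1=\hat\theta+z$ with
$z\sim\mathcal N(0,P^{-1})$, we find
\[
R_1^{-1}\le c^{d/2}e^{\hat\theta\cdot z+|\hat\theta|^2/2},
\qquad\text{so}\qquad
\Lambda\le c^de^{3|\hat\theta|^2}\le c^dK^{12}\quad\text{for } n=1 .
\]
Every level has finite variance, since $\log^2x\le x+1/x$. By
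Remark~\ref{rem:equal}, $V_\ell\le Ch_\ell^{2\eta_s}$ for all
$M_\ell=M_{\ell-1}\ge2$, with no further hypothesis.

For the counterexample, take a scalar parameter and scalar data, with
\[
h_\ell=2^{-\ell},\qquad G(t)=\tfrac14\sin t,\qquad
G_\ell(t)=\tfrac14(1+h_\ell)\sin t+h_\ell^2 .
\]
Assumption~\ref{as:model} holds for every $p$, with $\eta_w=2$ and $\eta_s=1$.
Here $1\le P\le5/4$, and a Gaussian integral gives
\[
\chi=(P(2-P))^{-1/2}e^{P\hat\theta^2/(2-P)}\le2K^8,
\]
so Assumption~\ref{as:weights} holds as well. However,
$\sigma_\ell^2=h_\ell^2\,\E[\sin^2\theta]/16$. By Theorem~\ref{thm:limit}, the
limit of $V_\ell$ is of exact order $h_\ell^2$, whereas \eqref{eq:target} would
make it $O(h_\ell^4)$.

\subsection{Uniform prior}

The numerical example of \cite{BDET} has a uniform prior on a box $\Theta$.
With positive probability, all Gaussian inner samples then fall outside
$\Theta$. The estimated evidence vanishes on that event, so $V_\ell$ is
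undefined without a convention. Suppose that the eigenvalues of $P$ stay in a
fixed compact subset of $(0,\infty)$. Then, for some constant $\rho\in(0,1]$,
we have $\rho\le R_m\le1/\rho$ if $\theta_m\in\Theta$, and $R_m=0$ otherwise.

One convention is to condition the proposal on $\Theta$. The weights are then
bounded above and below, and Theorem~\ref{thm:main} applies with $n=1$.

Another is to keep the proposal and set $D_\ell=0$ when $S_{[M_{\ell-1}]}=0$.
Off this event, $S_{[M_\ell]}\ge S_{[M_{\ell-1}]}\ge\rho$, so the proof of
Theorem~\ref{thm:main} may use $\max(\rho,S_J)$ in place of each reduced
denominator $S_J$. The number $N$ of nonzero weights in $J$ is conditionally
binomial, with success probability $\tau\ge\rho$ because $\E_*[R_1]=1$. Since
$\max(\rho,S_J)\ge\rho(N+2)/3$,
\[
\E_*[\max(\rho,S_J)^{-2}]\le\frac9{\rho^2}\,\E_*\Big[\frac1{(N+1)(N+2)}\Big]
\le\frac9{\rho^2\tau^2(|J|+1)(|J|+2)}\le\frac{9}{\rho^4|J|^2}.
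\]
This replaces \eqref{eq:inv}, and \eqref{eq:main} holds with $n=1$,
$\chi\le\rho^{-2}$, and $9\rho^{-4}$ in place of $\Lambda$.

\section{Conclusion}

The variance of an MLDLMC level difference is bounded by a multiple of
$\sigma_\ell^2+1/M_{\ell-1}-1/M_\ell$. Both contributions are obtained by
making a numerator independent of its denominator, and only mean-square
convergence of the model is needed. The bound of Beck et al.\ follows under
condition \eqref{eq:cond}, which is also necessary. Our constants are explicit
but grow rapidly with the signal-to-noise ratio $b$, so they establish the
rates without measuring the practical gain from the Laplace proposal.

\end{document}
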